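# Closing the integrality gap of the constant capacitated single arc design problem with set-ups with few distinct coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the single arc design set with set-ups when all arcs have the same capacity. The question is how much of its integrality gap is closed by the valid inequalities in which the arcs receive at most $m$ distinct nonzero pairs of coefficients. In the worst case over all sizes, capacities and objective functions, the fraction of the gap that remains is $m^{-\Theta(\log m)}$. Hence $2^{\Theta(\sqrt{\log(1/\varepsilon)})}$ pairs are necessary and sufficient to guarantee a fraction $1-\varepsilon$ of the gap, whatever the number of arcs. Inequalities with a single pair, which include the flow cover and arc residual capacity inequalities, guarantee no positive fraction.

**Keywords:** Mixed integer programming; Valid inequalities; Integrality gap; Single node flow sets

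## 1. Introduction

This paper is about the mixed integer set

$$X=\Big\{(x,z,y)\in\mathbb R^n_+\times\{0,1\}^n\times\{0,\dots,U\}\ \Big|\ \sum_{j\in N}x_j\le dy,\ x_j\le cz_j,\ z_j\le y,\ j\in N\Big\},$$

where $N=\{1,\dots,n\}$ and $c,d,U$ are positive integers with $c<d<nc$ and $U\le\lceil nc/d\rceil$. It is the constant capacitated case of a set introduced by Agra, Doostmohammadi and Louveaux [3]. It models, for instance, one period of a lot-sizing problem in which suppliers of capacity $c$ feed a plant that produces in batches of size $d$. Fixing $y$ gives the single node flow set of Padberg et al. [8], and fixing $z$ gives the single arc design set of Magnanti et al. [7].

We write $P$ for the convex hull of $X$ and $Q$ for its linear relaxation. Logarithms are in base 2, and $x(S)=\sum_{j\in S}x_j$. The *order* of a linear function $\sum_j(\alpha_jx_j-\beta_jz_j)-\gamma y$, or of an inequality with this left-hand side, is the number of distinct nonzero pairs $(\alpha_j,\beta_j)$. An inequality of order $m$ involves only $y$ and the total flow and number of set-ups in each of $m$ groups of arcs. Let $P_m$ be the set of points that satisfy all valid inequalities of order at most $m$. Then

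$$Q\supseteq P_1\supseteq P_2\supseteq\dots\supseteq P_n=P.$$

With constant capacities, inequalities of order one describe the convex hulls of the two classical sets [7, 8]. They also describe $P$ when $U=1$ [2], and in the following case.

**Proposition 1.1** ([3, Theorem 3.4])**.** *If $d$ is not a multiple of $c$ and $n\le2\lfloor d/c\rfloor$, then $P=P_1$.*

For larger $n$, the authors of [3] give a compact extended formulation and several families of facets of order one or two. They explain why a full description in the original variables is hard to obtain, and they assess their inequalities by the percentage of the integrality gap closed in experiments. This raises the question of how complicated the inequalities must be before a given percentage is guaranteed. Define

$$\Gamma_m=\sup\ \frac{\max_{P_m}h-\max_Ph}{\max_Qh-\max_Ph},$$

where the supremum is over all $n,c,d,U$ and all linear functions $h$ with $\max_Qh>\max_Ph$. Equivalently, $\Gamma_m$ is the least $\varepsilon$ such that $P_m\subseteq(1-\varepsilon)P+\varepsilon Q$ in every instance. Since $n$ is unbounded, it is not evident that $\Gamma_m<1$ for any $m$. Our main result determines its rate of decay.

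**Theorem 1.1.** *We have $\Gamma_1=1$ and, for all sufficiently large $m$,*

$$2^{-\frac12\log^2m-O(\log m)}\ \le\ \Gamma_m\ \le\ 2^{-\frac1{25}\log^2m}.$$

Thus no bounded order describes $P$, but the remaining gap decreases faster than every power of $m$, uniformly in the data. It does not decrease exponentially.

The closest earlier result we know is due to Faenza and Sanità [5]. They show that every down-monotone polytope has an $\varepsilon$-approximate formulation whose inequalities have $O(\varepsilon^{-1}\log(n/\varepsilon))$ different coefficients. Their error is relative to the optimal value, and their bound grows with the dimension. Here the error is relative to the gap, which can be far smaller. The bound is also free of the dimension and subpolynomial in $1/\varepsilon$. Dash et al. [4] bound the number of distinct coefficients in facets of continuous knapsack sets by a function of the number of integer variables, a number which is unbounded for $X$. For worst-case comparisons of classes of inequalities in general, see Goemans [6].

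The paper is arranged as follows. Section 2 gives a validity test. Section 3 proves the lower bounds of Theorem 1.1 and Section 4 proves the upper bound. Section 5 concludes, and two technical lemmas are proved in the Appendix.

## 2. Valid inequalities for $P$

From now on we divide $x$, $c$ and $d$ by $c$, so that $c=1$ and $d>1$ is rational. With $a_j=\alpha_j-\beta_j$, a linear function reads

$$h=\sum_{j\in N}\big(a_jz_j-\alpha_j(z_j-x_j)\big)-\gamma y .$$

We call $h$ *normal* if $a_1\ge\dots\ge a_n\ge0$ and $\alpha_j\ge a_j$ for all $j$. We then add fictitious arcs $j>n$ with $a_j=\alpha_j=0$. Let $A(k)=a_1+\dots+a_k$, extended linearly between integers. Given a right-hand side $\delta$, put

$$F(y)=A(dy)-\gamma y-\delta,\qquad\lambda=\gamma/d .$$

The function $F$ is concave. A *level* is an integer $u\in\{1,\dots,U\}$. For a level $u$ let $K_u=\lceil du\rceil$ and $t_u=K_u-du$, and define

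$$\Psi_u(v,\alpha)=A(K_u-1)+\min\{v,a_{K_u}\}-t_u\alpha-\gamma u-\delta. \tag{1}$$

Since $\gamma u=\lambda(K_u-t_u)$, we also have

$$\Psi_u(v,\alpha)=\min\Big\{F\Big(\frac{K_u}d\Big),\ F\Big(\frac{K_u-1}d\Big)+v-\lambda\Big\}-t_u(\alpha-\lambda). \tag{2}$$

Both arguments of $F$ in (2) lie in $(u-1,u+1)$.

**Proposition 2.1.** *Let $h$ be normal.*

*(i) For real $y\in[1,U]$, the maximum of $h-\delta$ over the points of $Q$ with this value of $y$ is $F(y)$.*

*(ii) The maximum of $h-\delta$ over the points of $X$ at level $u$ is $\max_{j\ge1}\Psi_u(a_j,\alpha_j)$.*

*(iii) If $\alpha\ge v$, then $\Psi_u(v,\alpha)\le F(u)$. If $t_u=0$, then $\Psi_u(a_1,\alpha_1)=F(u)$.*

*Proof.* (i) On $Q$ we have $h\le\sum a_jx_j-\gamma y$, with equality when $z=x$. The maximum is found greedily.

(ii) Open arc $j$ with flow $1-t_u$ and fill the best $K_u-1$ other arcs. This gives the value $\Psi_u(a_j,\alpha_j)$.

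Conversely, some optimal solution has no open empty arc and at most one arc $j$ with fractional flow, and has total flow $du$ if there is such an arc. In that case its value is at most $\Psi_u(a_j,\alpha_j)$. Otherwise its value is at most $A(\lfloor du\rfloor)-\gamma u-\delta$. This equals $\Psi_u(0,0)$ if $t_u>0$ and $\Psi_u(a_1,\alpha_1)$ if $t_u=0$.

(iii) Use $F(u)-\Psi_u(v,\alpha)=(a_{K_u}-v)^++t_u(\alpha-a_{K_u})$. □

## 3. Lower bounds on the remaining gap

### 3.1. Inequalities of order one

**Proposition 3.1.** $\Gamma_1=1$.

*Proof.* Let $q\ge4$ be even, $d=1+1/q$ and $U=q$. Let $S\subset N$ satisfy $|S|=q/2$ and $|N\setminus S|=3q+3$. We minimize

$$f=q\big(dy-x(N)\big)+q^2\big(z(N)-x(N)\big)+q\big(|S|-z(S)\big)+z(N\setminus S).$$

The minimum over $Q$ is $0$.

Suppose a point of $X$ has $f<q/2$. Then $q/2\le z(N)\le q-1$ and $-1/(2q)<dy-z(N)<1/2$. Since $dy=y+y/q$, this forces $z(N)=y$ and $y/q<1/2$, a contradiction. So the gap is at least $q/2$.

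Now take $y=q/2+1$ and $x=z$, with the arcs of $S$ full and a total flow of $3/2+1/q$ spread evenly over $N\setminus S$. This point has $f\le2$. It belongs to $P_1$ provided that, for every $T\subseteq N$, the triple $(x(T),z(T),y)$ is a convex combination of triples of points of $X$.

If $|T\setminus S|\le q+1$, then $x(T)\le dy-1$, and we round $x(T)=z(T)$ up and down. Otherwise the triple lies in the triangle with vertices $(0,0,0)$, $(0,0,q)$ and $(q+1,q+1,q)$, all of which come from $X$. Hence $P_1$ closes at most a fraction $4/q$ of the gap. □

### 3.2. Inequalities of order $m$

We construct a face of $P$ on which each change of coefficient between consecutive arcs forces two larger changes further on.

**Theorem 3.1.** $\Gamma_m\ge2^{-\frac12\log^2m-O(\log m)}$ *for $m\ge2$.*

*Proof.* Let $D=\lfloor\log m\rfloor+1$, $U=2^{D+2}$, $n=4U$, $\tau=1/(U+1)$ and $d=2-\tau$. Then $K_u=2u$ and $t_u=u\tau$. Split $N$ into the groups $C_b=\{4b+1,\dots,4b+4\}$, $0\le b<U$. Let $\mu_1=1$ and $\mu_b=b\,\mu_{\lfloor b/2\rfloor}$ for $b\ge2$. This sequence is increasing, and $\mu_{U-1}\le2^{D^2/2+O(D)}$.

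*The objective function.* For $j\in C_b$ set

$$a_j=\sum_{b<i<U}\mu_i,\qquad\alpha_j=\sum_{b<i<U}\frac{\mu_i}{i\tau}.$$

These coefficients are normal. The maximum over $j$ of $a_j-u\tau\alpha_j$ is $M(u)=\sum_{0<i<U}\mu_i(1-u/i)^+$. It is attained on $C_b$ whenever $u\in\{b,b+1\}$.

For $2\le u<U$, the second difference of $M$ at $u$ is $\mu_u/u=\mu_{\lfloor u/2\rfloor}$. The second difference of $A(2u-1)$ is

$$-(a_{2u-2}+a_{2u-1}-a_{2u}-a_{2u+1})=-\mu_{\lfloor u/2\rfloor}. \tag{3}$$

So there are $\gamma$ and $\delta$ with $A(2u-1)+M(u)-\gamma u=\delta$ at all levels. By Proposition 2.1(ii), $h\le\delta$ at all points of $X$ with $y\ge1$.

For $1\le b<U$, $j\in C_b$ and $u\in\{b,b+1\}$, let $p^{u,j}$ be the point with $y=u$, arcs $1,\dots,2u-1$ full, arc $j$ open with flow $1-u\tau$, and all other arcs closed. Note that $j\ge2u$. These $8(U-1)$ points of $X$ satisfy $h=\delta$ and $x_1=1$. Hence they maximize $h^*=h+|\delta|x_1$ over $X$, and so does their barycenter $\bar p$ over $P$. All coefficients of $h^*$, and therefore its gap, are at most $U^{O(1)}\mu_{U-1}$ in absolute value.

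*Inequalities of order at most $m$.* Let $h'\le\delta'$ be a valid inequality of order at most $m$, with data $a'_j,\alpha'_j,\gamma'$. Let $\eta$ be the sum of its slacks at the points $p^{u,j}$. Put

$$B(u)=\delta'+\gamma'u-\sum_{j<2u}a'_j,\qquad\hat a_b=(b+1)B(b)-bB(b+1),\qquad\hat\mu_b=\hat a_{b-1}-\hat a_b .$$

The slack at $p^{u,j}$ is $B(u)-a'_j+u\tau\alpha'_j\in[0,\eta]$. Eliminating $\alpha'_j$ between $u=b$ and $u=b+1$ gives

$$a'_j=\hat a_b+O(U\eta),\qquad j\in C_b,\ b\ge1. \tag{4}$$

Also $\hat\mu_u=u\,(B(u-1)-2B(u)+B(u+1))$. Computing this second difference as in (3) and using (4), we get

$$\hat\mu_u=u\big(\hat\mu_{\lfloor u/2\rfloor}+O(U\eta)\big),\qquad4\le u<U.$$

Divide by $\mu_u$ and iterate. With $\theta=\hat\mu_3/\mu_3$,

$$\hat\mu_i/\mu_i=\theta+O(DU\eta),\qquad3\cdot2^D\le i<U. \tag{5}$$

The $a'_j$ take at most $m+1\le2^D$ values. So two of the $2^D+1$ groups $C_b$ with $3\cdot2^D-1\le b<U$ contain arcs with the same value, say $C_b$ and $C_{b'}$ with $b<b'$. By (4), $\sum_{b<i\le b'}\hat\mu_i=O(U\eta)$. Since every $\mu_i\ge1$, relation (5) gives $\theta=O(DU\eta)$, and then $\hat\mu_{U-1}=O(DU\eta\,\mu_{U-1})$.

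Let $w$ be the direction that raises $x_j$ and $z_j$ by one for some $j\in C_{U-2}$ and lowers both by one for some $j\in C_{U-1}$. Then $h^*(w)=\mu_{U-1}$, while $|h'(w)|$ is $O(DU^2\mu_{U-1})$ times the slack of $h'\le\delta'$ at $\bar p$. Therefore, for an absolute constant $C$,

$$\bar p+\frac{w}{CDU^2\mu_{U-1}}\in P_m .$$

At this point $h^*$ exceeds $\max_Ph^*$ by $1/(CDU^2)$. Thus $\Gamma_m\ge1/(U^{O(1)}\mu_{U-1})\ge2^{-D^2/2-O(D)}$. □

## 4. Decomposition into inequalities of small order

Let $X^+=X\cap\{y\ge1\}$. All implied constants in this section are absolute.

**Theorem 4.1.** *Let $h$ be normal, let $h\le\delta$ on $X^+$, and let $G=\max_{[1,U]}F>0$. For every integer $D\ge2$ there are finitely many linear functions $h^i$ of order $O(D^824^D)$, numbers $e_i\ge0$ and convex multipliers $\theta_i$ such that*

$$h^i\le\delta+e_i\ \text{ on }X^+,\qquad h\le\sum_i\theta_ih^i\ \text{ on }Q,\qquad\sum_i\theta_ie_i=O(D^82^{-D^2})\,G.$$

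*Proof of the upper bound in Theorem 1.1.* Let $h=\sum(\alpha_jx_j-\beta_jz_j)-\gamma y$ have gap $G>0$. Replace each negative $\alpha_j$ by $0$, and then each pair with $\beta_j>\alpha_j$ by $(0,0)$. This does not decrease $h$ on $Q$, and it changes neither $\max_Ph$ nor $\max_Qh$.

Now $h=h_0+\sum_jb_jz_j$, where $b_j=(-\beta_j)^+$ and $h_0$ is normal after renumbering. Put $B=\sum b_j$ and $\delta=\max_Ph-B$. Then $h_0\le\delta$ on $X^+$. Since $\max_Qh>\max_Ph\ge0$, scaling shows that $\max_Qh$ is attained with $y\ge1$. By Proposition 2.1(i), the function $F$ of $h_0$ has maximum $G$ on $[1,U]$.

Apply Theorem 4.1 to $h_0$. Each inequality $h^i+Bz_j\le\max_Ph+e_i$ holds on $X^+$ and at the origin, so it is valid. Its order exceeds that of $h^i$ by at most one. Take $D=\lfloor(\log m)/4.8\rfloor$, so that these orders are at most $m$ when $m$ is large. Averaging with multipliers $\theta_ib_j/B$ (or $\theta_i$ if $B=0$) gives

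$$\max_{P_m}h\le\max_Ph+O(D^82^{-D^2})G,$$

and the last term is at most $2^{-(\log^2m)/25}G$ for large $m$. □

The rest of the section proves Theorem 4.1. We fix

$$\ell=D^2,\qquad\varepsilon=2^{-\ell},\qquad R=2^D .$$

We first reduce the levels to a few arithmetic progressions. We then view $h$ as a sum of layers and change their weights. Validity survives if certain layers are compensated by others, and the compensation can be organized in trees of bounded degree and depth $D$.

### 4.1. Relevant levels

Let $y^*$ maximize $F$ on $[1,U]$, and let $\Omega$ be the interval of levels with $F(u)>0$. By Proposition 2.1, $0<t_u<1$ on $\Omega$.

The *right side* consists of the levels $u\ge\lceil y^*\rceil+2$ of $\Omega$, scanned upwards. The *left side* consists of the levels $u\le\lfloor y^*\rfloor-2$ of $\Omega$, scanned downwards. The other levels of $\Omega$ are *central*. If a side has first level $b$ and last level $e$, its first $1+\lfloor\varepsilon|e-b|\rfloor$ levels form its *plateau*.

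A level $u$ is a *record of sign $+$* if $t_u$ is smaller than at all earlier levels of its side. It is a *record of sign $-$* if $t_u$ is larger than at all of them. In each of the four sequences of records, discard those in the plateau except the last one. Let $\mathcal R^+$ and $\mathcal R^-$ be the retained records of each sign.

A *run* is a maximal block of at least two consecutive retained records of one sequence with constant difference. Along a run, $u$, $t_u$ and $K_u$ are arithmetic progressions. Let $\mathcal R^0$ consist of the central levels, the first retained record of each sequence, and the ends of the runs. Put $\mathcal R=\mathcal R^0\cup\mathcal R^+\cup\mathcal R^-$. The *range* of a set of levels is the convex hull of its values $t_u$.

The next lemma is a variant of classical facts on multiples of a number modulo one [9]. Such facts also underlie the description of two-integer knapsack sets [1].

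**Lemma 4.1.** *There are $O(\ell)$ runs. After their ends are removed, different runs of the same sign have disjoint ranges.*

The proof is in the Appendix.

Remove from the runs all levels whose value $t_u$ occurs in $\mathcal R^0$. Cut each run at these places, and wherever such a value falls between two consecutive levels. We obtain $O(\ell^2)$ *segments*, which cover all but $O(\ell^2)$ levels of $\mathcal R^+$ and of $\mathcal R^-$. By Lemma 4.1 they have the following property.

**Observation 4.1.** *If $u\in\mathcal R^0\cup\mathcal R^\sigma$ and $t_u$ lies in the range of a segment of sign $\sigma$, then $u$ belongs to that segment.*

Let $Y$ be the set of levels within distance 3 of $y^*$, or within distance 1 of an end of $\Omega$ or of a plateau. Then $|Y|=O(1)$.

**Lemma 4.2.** *Let $h'$ be normal, with the same $\gamma$ and $\delta$ as $h$ and with functions $F',\Psi'_u$. Assume $F'=F$ on $Y$. Let $\alpha\ge v$, and let the sign $\sigma$ satisfy $\sigma(\alpha-\lambda)\ge0$. Then for every level $u$,*

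$$\Psi'_u(v,\alpha)\le5\varepsilon G+\max\big(\{0\}\cup\{\Psi'_{u'}(v,\alpha):u'\in\mathcal R^0\cup\mathcal R^\sigma\}\big).$$

*If $u\in\mathcal R$, then $\Psi'_u(v,\alpha)\le\Psi'_{u'}(v,\alpha)$ for some $u'\in\mathcal R^0\cup\mathcal R^\sigma$.*

*Proof.* We treat $u\ge y^*$, the other case being symmetric. Let $b=\lceil y^*\rceil+2$. A level $u<b$ is central or has $F'(u)=F(u)\le0$, and in the latter case Proposition 2.1(iii) applies.

Let $u\ge b$. Since $F'(b-1)\le F'(b-2)$, the concave function $F'$ is nonincreasing on $[b-1,\infty)$. If $u\notin\Omega$, then $F'(u)\le0$, because the first level from $b$ onwards outside $\Omega$ belongs to $Y$.

It remains to consider the right side $\{b,\dots,e\}$, with plateau $\{b,\dots,p\}$. There the first term of (2), written for $h'$, is nonincreasing in $u$. If $u>p$, let $u'$ be the last record of sign $\sigma$ with $u'\le u$. It is retained, and both terms of (2) are at least as large at $u'$ as at $u$.

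If $u\le p$, let $u'$ be the last record of sign $\sigma$ in the plateau. The second term of (2) is at least as large at $u'$. If $u'\ne u$, then $b<p<e$ and

$$p+1-y^*\le5(p-b)\le5\varepsilon(e-y^*).$$

By concavity, $F(p+1)\ge(1-5\varepsilon)G$. So the first term varies by at most $F(b-1)-F(p+1)\le5\varepsilon G$ on the plateau. Finally, a level of $\mathcal R$ in the plateau already belongs to $\mathcal R^0$. □

### 4.2. Strengthening the flow coefficients

For $u\in\mathcal R$, let $\phi_u(v)$ be the solution $\alpha$ of $\Psi_u(v,\alpha)=0$. This function has slope $1/t_u>1$ for $v<a_{K_u}$ and is constant afterwards. Define

$$\phi(v)=\max\big\{v,\ \max_{u\in\mathcal R}\phi_u(v)\big\}.$$

The function $\phi$ is nondecreasing. By Proposition 2.1(ii), $\phi(a_j)\le\alpha_j$ for all $j\ge1$. In particular $\phi(0)=0$.

For a run $\Pi$ let $\phi_\Pi=\max_{u\in\Pi}\phi_u$. A *peak* of $\Pi$ is a value $v=a_{K_u}$, with $u\in\Pi$, at which $\phi_u(v)=\phi_\Pi(v)$. The function $\phi_\Pi$ is convex on every interval that has no peak in its interior.

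**Lemma 4.3.** *If $t_u$ decreases as $K_u$ increases along a run, then the run has at most two peaks. For every run, all but $O(\ell)$ peaks lie in one interval of length at most $\varepsilon G$.*

The proof is in the Appendix. We call the intervals given by the lemma *short*.

Cut $[0,a_1+1)$ at the ends of the short intervals, at all other peaks, and at the values $a_{K_u}$ with $u\in\mathcal R^0$. On a resulting interval $[v_1,v_2)$ that lies in a short interval, put $\tilde\phi(v)=\max\{v,\phi(v_1)\}$. On the others $\phi$ is convex, and we put $\tilde\phi=\phi$. From (1) and the monotonicity of $\phi$,

$$v\le\tilde\phi(v)\le\phi(v),\qquad\Psi_u(v,\tilde\phi(v))\le\varepsilon G\quad(u\in\mathcal R). \tag{6}$$

Let $s$ be the right derivative of $\tilde\phi$. After at most two more cuts in each interval, we have $O(\ell^2)$ half-open *pieces*. On each piece:

- $s$ is nondecreasing, and either $s=0$ throughout or $s\ge1$ throughout;
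- $\sigma(\tilde\phi-\lambda)\ge0$ for some sign $\sigma$, which we fix as the sign of the piece.

Let $J$ be a piece and $\Sigma$ a segment of the same sign $\sigma$. For $u\in\Sigma$ put

$$I_{u,J}=\{v\in J:s(v)=1/t_u\},$$

and call $u$ *active* for $J$ if this interval is nonempty. By the last statement of Lemma 4.2 with $h'=h$, only levels of $\mathcal R^0\cup\mathcal R^\sigma$ are needed to compute $\phi$ on a piece outside the short intervals. Inside the short intervals $s\in\{0,1\}$. Observation 4.1 therefore gives the following.

**Observation 4.2.** *If $v\in J$ and $1/s(v)$ lies in the range of $\Sigma$, then $v\in I_{u,J}$ for some $u\in\Sigma$. On $I_{u,J}$ we have $\tilde\phi=\phi=\phi_u$ and $v<a_{K_u}$. The intervals $I_{u,J}$ are pairwise disjoint.*

The *core* of $(\Sigma,J)$ is the part of $\Sigma$ from its first to its last active level. It may be empty. For $u$ in the core, let $k_{u,J}$ be the number of steps along $\Sigma$ from $u$ to the nearer end of the core. The pair $(u,J)$ is *deep* if $k_{u,J}\ge R$.

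### 4.3. Reweighted inequalities

Let $\nu(v)=|\{j:a_j>v\}|$. Divide the pieces into finitely many half-open *cells* on which $\nu$ and $s$ are constant. A *weight* $W$ is a finite nonnegative measure on $[0,a_1+1)$. Only the masses of the cells will matter, so we treat $W$ as a finite vector. Let $W_0$ be Lebesgue measure.

Define $h^W$, with the same $\gamma$, by

$$a_j^W=W([0,a_j)),\qquad\alpha_j^W=\tilde\phi(v_1)+\int_{[v_1,a_j)}s\,dW,$$

where $[v_1,v_2)$ is the piece that contains $a_j$. Then $h^W$ depends affinely on $W$, and $h\le h^{W_0}$ on $Q$ because $\tilde\phi(a_j)\le\alpha_j$. The order of $h^W$ is at most the number of pieces plus the number of cells of positive mass.

For $J=[v_1,v_2)$ and a level $u$, put

$$V_{u,J}(W)=\int\min\{K_u-1,\nu\}\,dW+\int_{[0,v_1)}\mathbf 1_{\nu\ge K_u}\,dW+\int_J\big(\mathbf 1_{\nu\ge K_u}-t_us\big)^+dW-t_u\tilde\phi(v_1)-\gamma u-\delta .$$

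Since $A^W(k)=\int\min\{k,\nu\}\,dW$, formula (1) gives

$$\Psi_u^W(a_j^W,\alpha_j^W)\le V_{u,J}(W)\qquad\text{whenever }a_j\in J. \tag{7}$$

The function $\mathbf 1_{\nu\ge K_u}-t_us$ is nonincreasing on $J$. Hence, by (6),

$$V_{u,J}(W_0)=\sup_{v\in J}\Psi_u(v,\tilde\phi(v))\le\varepsilon G\qquad(u\in\mathcal R). \tag{8}$$

For $u$ in a given segment, let $\kappa_u\ge1$ and $\tau_u>0$ be the absolute values of the steps of $K$ and $t$ along that segment. Define the integer-valued function

$$\omega_u(v)=\big(\kappa_u-|\nu(v)-K_u+1|\big)^+ .$$

**Lemma 4.4.** *Let $\Sigma$ and $J$ have the same sign, and regard $V_{u,J}(W)$ as a sequence indexed by $u\in\Sigma$.*

*(i) It is concave on every block of consecutive levels of $\Sigma$ that has no active level in its interior.*

*(ii) For $W=W_0$ it vanishes on the core.*

*(iii) At an interior level $u$ of the core, its second difference is*

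$$\frac{\tau_u}{t_u}W(I_{u,J})-\int\omega_u\,dW .$$

*Proof.* (i) By Observation 4.2, for fixed $v\in J$ the quantity $1-t_us(v)$ does not change sign on the block. So the total integrand at any $v$ is, throughout the block, one of

$$\min\{K_u-1,\nu(v)\},\qquad\min\{K_u,\nu(v)\},\qquad\min\{K_u-t_us(v),\nu(v)\}.$$

Each of these is concave along $\Sigma$.

(ii) If the core is nonempty, then $\tilde\phi=\phi$ on $J$. By (8) the sequence is nonpositive, and it is zero at the active levels. By (i) it is zero between them.

(iii) Let $u$ be any level of the core. Let $u'$ and $u''$ be the nearest active levels with $t_{u'}\le t_u\le t_{u''}$. Suppose that $v<v_1$, or that $v\in J$ and $t_us(v)<1$. In the second case Observation 4.2 gives $s(v)\le1/t_{u''}\le1/t_{u'}$. In both cases, each of $I_{u',J}$ and $I_{u'',J}$ contains a point at least as large as $v$. Hence $\nu(v)\ge\max\{K_{u'},K_{u''}\}\ge K_u$. On the core, up to a term affine in $u$, we therefore have

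$$V_{u,J}(W)=\int\min\{K_u-1,\nu\}\,dW+\int_J(1-t_us)^+dW .$$

Take second differences under the integrals and use Observation 4.2. □

Define the *deficit* of a weight by

$$E(W)=\sum_{(u,J)\text{ deep}}k_{u,J}\Big(\int\omega_u\,dW-\frac{\tau_u}{t_u}W(I_{u,J})\Big)^+ .$$

It is subadditive and positively homogeneous.

**Proposition 4.1.** *There is a system of $O(R\ell^4)$ linear equations, satisfied by $W_0$ and fixing the total mass, such that every weight $W$ that solves it satisfies*

$$h^W\le\delta+6\varepsilon G+E(W)\quad\text{on }X^+ .$$

*Proof.* We require the following affine functions of $W$ to take the same values as at $W_0$.

(a) $W(J)$ and $\int_Js\,dW$ for every piece $J$, and $F^W(u)$ for $u\in Y$.

(b) $V_{u,J}(W)$, where $J$ has sign $\sigma$ and $u\in\mathcal R^0\cup\mathcal R^\sigma$ lies in no segment of sign $\sigma$.

(c) $V_{u,J}(W)$, where $u$ lies in a core for $J$ and $(u,J)$ is not deep.

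(d) For $\Sigma$ and $J$ of the same sign, and for each of the at most two blocks of $\Sigma$ outside the core: $V_{u,J}(W)$ at one maximizer of $V_{u,J}(W_0)$ on the block, and at its neighbours in the block.

There are $O(\ell^4)$ pairs $(\Sigma,J)$, so this gives $O(R\ell^4)$ equations.

Let $W$ be a solution and let $a_j\in J=[v_1,v_2)$. By (a), $a_j^W\in[v_1,v_2]$, and $\alpha_j^W$ lies in the closure of $\tilde\phi(J)$. In particular $\sigma(\alpha_j^W-\lambda)\ge0$, where $\sigma$ is the sign of $J$. If $s=0$ on $J$, then $\alpha_j^W\ge v_2\ge a_j^W$. If $s\ge1$ on $J$, then $\alpha_j^W-a_j^W\ge\tilde\phi(v_1)-v_1\ge0$. Thus $h^W$ is normal, and the fictitious arcs keep the pair $(0,0)$.

We claim that $V_{u,J}(W)\le\varepsilon G+E(W)$ for all $u\in\mathcal R^0\cup\mathcal R^\sigma$. For the levels in (b) and (c) this follows from (8). On a block in (d) the sequence is concave and has the same local maximum as for $W_0$, so (8) applies again.

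The deep levels of a core lie between two levels at which the sequence is zero, by (c) and Lemma 4.4(ii). A sequence $f_0,\dots,f_r$ with $f_0=f_r=0$ satisfies

$$f_i\le\sum_{0<k<r}\min\{k,r-k\}\,(2f_k-f_{k-1}-f_{k+1})^+ .$$

With Lemma 4.4(iii), this gives $V_{u,J}(W)\le E(W)$ at deep levels and proves the claim.

The result now follows from (7), Lemma 4.2 and Proposition 2.1(ii). □

### 4.4. Sparse weights

**Lemma 4.5.** *For every $v$, at most 12 deep pairs $(u,J)$ have $\omega_u(v)>0$.*

*Proof.* Runs of the same sign occupy intervals of values $K_u$ with disjoint interiors. So at most two levels of each sign are involved. We show that a level $u$ of a run $\Pi$ is deep for at most three pieces.

Let it be deep for $J$ and for a later piece $J'$. There are $w\in I_{u_1,J}$ and $w'\in I_{u_2,J'}$ with $u_1,u_2\in\Pi$ and $t_{u_1}<t_u<t_{u_2}$.

Suppose $t$ increases with $K$ along $\Pi$. Then $a_{K_{u_1}}\ge a_{K_{u_2}}>w'$. So $\phi_{u_1}$ is steeper than $\phi_{u_2}$ on all of $[w,w']$, and it is at least as large at $w$. This contradicts $\phi_{u_2}(w')=\phi(w')$.

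Suppose $t$ decreases with $K$. The right derivative of $\phi_\Pi$ is larger at $w$ than at $w'$, so $(w,w']$ contains a peak. For successive pairs of such pieces these intervals are disjoint, because $s$ is nondecreasing on each piece. By Lemma 4.3 there are at most two of them. □

**Proposition 4.2.** *We can write $W_0=\sum_i\xi_iT_i$, where the sum is finite, $\xi_i\ge0$, each $T_i$ is a nonzero weight supported on at most $12^{D+1}$ cells, and*

$$\sum_i\xi_iE(T_i)=O(\ell^4R^{-D})\,G .$$

*Proof.* For a deep pair, Lemma 4.4(ii) and (iii) give $|I_{u,J}|=(t_u/\tau_u)\int\omega_u\,dv$. So there is an increasing piecewise linear bijection $g_{u,J}$ from $\{\omega_u>0\}$ onto $I_{u,J}$ with right derivative

$$g'_{u,J}=\frac{t_u}{\tau_u}\,\omega_u\ \ge\ k_{u,J}\,\omega_u . \tag{9}$$

The inequality holds because $t$ stays positive on the whole core.

Form a directed graph on the points of $[0,a_1+1)$, with an edge from $v$ to $g_{u,J}(v)$ for every deep pair with $\omega_u(v)>0$. Out-degrees are at most 12 by Lemma 4.5. In-degrees are at most 1 by Observation 4.2.

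Let $H_r$ be the set of points at which a walk with $r$ edges starts. It is a finite union of intervals. Put

$$Z_r=\sum_{(u,J)\text{ deep}}k_{u,J}\int_{g_{u,J}^{-1}(H_r)}\omega_u\,dv .$$

By (9) and the disjointness of the $I_{u,J}$, we have $Z_r\le|H_r|$. Since $k_{u,J}\ge R$ and $\omega_u\ge1$ on its support, we have $|H_{r+1}|\le Z_r/R$. Therefore $Z_D\le R^{-D}Z_0$.

To bound $Z_0$, let $f_0,\dots,f_r$ be the values of $F((K_u-1)/d)$ along one core. They lie in $[0,G]$, because a level of a segment has both of its neighbours $u\pm1$ in $\Omega$. The integrals $\int\omega_u\,dv$ are the negatives of their second differences. So the core contributes at most

$$\sum_{0<k<r}\min\{k,r-k\}(2f_k-f_{k-1}-f_{k+1})=f_{\lfloor r/2\rfloor}+f_{\lceil r/2\rceil}-f_0-f_r\le2G .$$

Hence $Z_0=O(\ell^4)G$.

Now delete every edge whose head lies in $H_D$. No walk with $D+1$ edges remains. The graph thus splits into rooted trees of depth at most $D$, each with at most $12^{D+1}$ points. For a root $v$, let $T_v$ be the following weight on its tree. The root has mass 1, and along an edge from $w$ to $g_{u,J}(w)$ the mass is multiplied by $g'_{u,J}(w)$. Every point lies in exactly one tree, so a change of variables gives

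$$W_0=\int_{\text{roots}}T_v\,dv .$$

By (9), a retained edge contributes equal amounts to $\int\omega_u\,dT_v$ and to $(\tau_u/t_u)T_v(I_{u,J})$. So $E(T_v)$ is at most the sum, over the deleted edges that leave a point $w$ of the tree, of $k_{u,J}\,\omega_u(w)$ times the mass of $w$. Integrating over the roots gives $\int E(T_v)\,dv\le Z_D$. As vectors indexed by cells, the $T_v$ take only finitely many values, and the result follows. □

*Proof of Theorem 4.1.* Take the decomposition of Proposition 4.2. Consider all $\xi'\ge0$ for which $\sum_i\xi'_iT_i$ solves the system of Proposition 4.1. They form a polytope, since the total mass is fixed, and this polytope contains $\xi$. Write $\xi$ as a convex combination of vertices, with multipliers $\theta_k$, and let $W_k$ be the corresponding weights.

A vertex has $O(R\ell^4)$ nonzero entries. So $h^{W_k}$ has order $O(R\ell^412^D)=O(D^824^D)$. By Proposition 4.1, $h^{W_k}\le\delta+e_k$ on $X^+$, where $e_k=6\varepsilon G+E(W_k)$. On $Q$ we have $\sum_k\theta_kh^{W_k}=h^{W_0}\ge h$. Finally, the subadditivity and homogeneity of $E$ give

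$$\sum_k\theta_ke_k\le6\varepsilon G+\sum_i\xi_iE(T_i)=O(D^82^{-D^2})\,G.\qquad\square$$

## 5. Conclusions and future research

For constant capacities, inequalities of order $m$ leave a fraction $m^{-\Theta(\log m)}$ of the integrality gap of $X$ in the worst case. The two bounds come from the same mechanism. A change of coefficient forces a bounded number of larger changes, and the ratio of their sizes grows with the number of levels involved.

The guarantee concerns objective functions over $X$ itself, not larger models that contain $X$. It is also asymptotic, with constants that we have not optimized. Three questions remain: the constant in the exponent, the least $m$ with $\Gamma_m<1$, and the rate when the arcs have a fixed number of different capacities.

## 6. Appendix

*Proof of Lemma 4.1.* Put $r_u=t_u$ for sign $+$ and $r_u=1-t_u$ for sign $-$. The records are then the successive minima of $r_u\in(0,1)$. On a given side, advancing by $\eta$ levels changes $r$, modulo 1, by an amount that depends only on $\eta$.

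Consider the right side $\{b,\dots,e\}$, the left being symmetric. Let $u$, $u+\eta$ and $u+\eta+\eta'$ be consecutive records with $\eta'\ne\eta$, and let $r$ drop by $\tau$ and then by $\tau'$.

Since $\tau'<r_u$, we have $r_{u+\eta'}=r_u-\tau'<r_u$. Hence $\eta'>\eta$. The level $u+2\eta$ is then scanned before the third record and does not improve on $u+\eta$. So $r_{u+\eta}<\tau$, and therefore $\tau'<\tau$.

If $u+\eta-\eta'\ge b$, this level would precede $u$ and have the value $r_u-\tau+\tau'\in(0,r_u)$, which is impossible. Thus $\eta'>u+\eta-b$. In other words, each change of step more than doubles the distance from $b$. The second retained record is at distance more than $\varepsilon(e-b)$ from $b$, so there are $O(\ell)$ runs.

Two runs of the same sign on the same side clearly have disjoint ranges once their ends are removed. Now take a left run and a right run of the same sign, with steps $\eta_1,\eta_2$ and drops $\tau_1,\tau_2$. By symmetry assume $\eta_2\le\eta_1$. Let $u$ be a level of the left run other than its first. Then $u+\eta_2$ is scanned before $u$ on the left side, so $r_{u+\eta_2}>r_u$. Since $r_{u+\eta_2}\equiv r_u-\tau_2\pmod 1$, we get $r_u<\tau_2$. Every level of the right run other than its last has $r>\tau_2$. □

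*Proof of Lemma 4.3.* Let $v_1>\dots>v_q$ be the peaks, and choose a corresponding level for each. Write $K^i$ and $t^i$ for its data, and put $\alpha^i=\phi_\Pi(v_i)$. Then $K^1<\dots<K^q$. Let $\rho\ne0$ be the slope of $t$ as a function of $K$ along the run. Define

$$\Delta_i=v_i-v_{i+1},\qquad L_i=K^{i+1}-K^i,\qquad\zeta_i=\lambda+\rho(\alpha^i-\lambda),\qquad\chi_i=\zeta_i-v_i .$$

The function $\phi_\Pi$ is nondecreasing and lies above the function $\phi_u$ of the $i$-th chosen level. Hence

$$0\le\alpha^i-\alpha^{i+1}\le\Delta_i/t^i . \tag{10}$$

By the definition of a peak, $t^i(\alpha^i-\lambda)=A(K^i)-\lambda K^i-\delta$. Subtract consecutive equations and use $t^{i+1}-t^i=\rho L_i$. With sums over $K^i<j\le K^{i+1}$, we obtain

$$t^i(\alpha^i-\alpha^{i+1})=\sum_j(\zeta_{i+1}-a_j),\qquad t^{i+1}(\alpha^i-\alpha^{i+1})=\sum_j(\zeta_i-a_j).$$

In these sums $v_{i+1}\le a_j\le v_i$, and the last $a_j$ equals $v_{i+1}$. The first identity gives $\chi_{i+1}\ge0$. The second, with (10), gives $L_i\chi_i+\Delta_i\le\Delta_i(1+\rho L_i/t^i)$. Thus

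$$0\le\chi_i\le\rho\,\Delta_i/t^i,\qquad2\le i<q. \tag{11}$$

If $\rho<0$, this forces $q\le2$.

Let $\rho>0$. For $i\ge4$ we have $t^i\ge3\rho$. By (10) and (11), for $4\le i\le q-2$,

$$\tfrac13\Delta_{i+1}\ge\chi_{i+1}=\chi_i+\Delta_i-\rho(\alpha^i-\alpha^{i+1})\ge\tfrac23\Delta_i .$$

So the distances between consecutive peaks at least double.

For $1<i<q$, the chosen level $u$ has both neighbours $u\pm1$ in $\Omega$. Hence

$$|v_i-\lambda|=\big|F(K^i/d)-F((K^i-1)/d)\big|\le G .$$

If $q>\ell+8$, it follows that $\Delta_{q-2}\le2G$, and summing the geometric series gives $v_4-v_{q-\ell-4}\le2^{-\ell}G=\varepsilon G$. In every case at most $\ell+8$ peaks lie outside one interval of this length. □

## References

[1] A. Agra, M. Constantino, Description of 2-integer continuous knapsack polyhedra, *Discrete Optimization* **3**, 95–110 (2006).

[2] A. Agra, M. Doostmohammadi, Facets for the single node fixed-charge network set with a node set-up variable, *Optimization Letters* **8**, 1501–1515 (2014).

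[3] A. Agra, M. Doostmohammadi, Q. Louveaux, Valid inequalities for the single arc design problem with set-ups, *Discrete Optimization* **16**, 17–35 (2015).

[4] S. Dash, O. Günlük, L. A. Wolsey, The continuous knapsack set, *Mathematical Programming* **155**, 471–496 (2016).

[5] Y. Faenza, L. Sanità, On the existence of compact ε-approximated formulations for knapsack in the original space, *Operations Research Letters* **43**, 339–342 (2015).

[6] M. X. Goemans, Worst-case comparison of valid inequalities for the TSP, *Mathematical Programming* **69**, 335–349 (1995).

[7] T. L. Magnanti, P. Mirchandani, R. Vachani, The convex hull of two core capacitated network design problems, *Mathematical Programming* **60**, 233–250 (1993).

[8] M. W. Padberg, T. J. Van Roy, L. A. Wolsey, Valid linear inequalities for fixed charge problems, *Operations Research* **33**, 842–861 (1985).

[9] N. B. Slater, Gaps and steps for the sequence nθ mod 1, *Proceedings of the Cambridge Philosophical Society* **63**, 1115–1123 (1967).
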